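# Nearly invariant subspaces suffice for deflation with bounded residual polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restarted minimal residual (MR) methods are commonly accelerated by deflating a nearly invariant subspace. We ask how much this choice loses when the operator $A$ is nonnormal. Suppose that some $k$-dimensional augmentation space, together with a residual polynomial $p$ of degree $m$, reduces every residual by a factor $\sigma<1$, and that $|p|\le M$ on a pseudospectrum of $A$. For every $\rho\in(\sigma,1)$ and every sufficiently small $\delta$ we construct a subspace which is invariant up to an error $\delta$ and yields the convergence factor $\rho$ per $m$ steps, after a delay logarithmic in $1/\delta$. Its dimension is at most $k$ times a constant depending on $\sigma$, $\rho$ and $\|p(A)\|$. The result holds in Hilbert space and involves no eigenvector condition numbers. It extends from augmentation to projection and preconditioning if $\delta$ is also small in terms of the condition number of $A$. The delay cannot be avoided, and exactly invariant subspaces can be useless under the same hypotheses.

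*MSC:* 65F10; 65F15; 47A15

*Keywords:* GMRES; Augmented Krylov subspace methods; Deflation; Nearly invariant subspaces; Nonnormal operators; Pseudospectra

## 1. Introduction

When a linear system

$$Ax=b,\qquad A\text{ nonsingular},\tag{1}$$

is solved by a restarted MR method, it is customary to keep a small subspace $\mathcal U$ from one cycle to the next. This space may be added to the Krylov space, as by Morgan [8]. It may be projected out of the operator, as by de Sturler [17], or used to build a preconditioner, as by Erhel et al. [6]. Most often $\mathcal U$ is chosen nearly invariant, in the sense that the angle between $\mathcal U$ and $A\mathcal U$ is small.

Eiermann, Ernst and Schneider [5] asked when such subspaces are useful. They showed that the MR residual has a small component in a nearly invariant augmentation space, and they compared augmentation with preconditioning for exactly invariant spaces. They also pointed out that other subspaces might serve better. Behind this lies a basic question: *if any small subspace accelerates the iteration, does a small nearly invariant one?*

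Existing analyses fall into two groups. The first starts from an exactly invariant subspace and treats inexactness as an error. Examples are the bounds of Saad [13] and of Sifuentes et al. [15]; see Gaul et al. [7] for a general framework. The second derives other deflation spaces from special properties of $A$, as Spillane and Szyld [16] do for positive definite problems. The effect of compact modifications of $A$ on asymptotic rates is studied by Nevanlinna [10] and Blechta [2]. Closest to our subject is the work of Morgan et al. [9], who showed by examples that deflation can succeed for highly nonnormal matrices by means of pseudoeigenvectors. We know of no earlier theorem which compares nearly invariant subspaces with arbitrary ones for general nonnormal operators.

The purpose of this paper is to answer the question affirmatively, under one assumption: the residual polynomial used with the competing subspace is bounded by a number $M$ on a pseudospectrum of $A$. The price is a logarithmic factor in the dimension and a logarithmic delay in the convergence. Inexactness turns out to be essential. For the Jordan block of order $N$ considered in [5, Section 4.2], augmentation by any invariant subspace of dimension up to $N/2$ still requires more than $N/4$ steps to halve a suitable residual. A nearly invariant subspace of dimension $O(\sqrt N)$ halves every residual in $O(\sqrt N\log N)$ steps.

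Our subspaces are spectral subspaces of a perturbed operator $A+E$. The idea of regularizing a spectral problem by a random perturbation is due to Davies [3]. Banks et al. [1] proved that a perturbation of relative size $\delta$ can reduce the eigenvector condition number of an $N\times N$ matrix to $O(N^{3/2}/\delta)$. Such a bound does not suffice here, because the iteration is carried out with $A$, and a constant of order $1/\delta$ is just too large to let us remove $E$ again. Augmentation poses a further difficulty, since the deflated components may grow exponentially and leak out of the subspace. We deal with the first problem by interpolation, and with the second by adapting $E$ to the resolvent of $A$.

Section 2 fixes the notation and states the main theorem, which is proved in Section 3. Section 4 draws the consequences for the three deflation strategies and, for matrices, allows the competing polynomial to depend on the residual. Section 5 contains the lower bounds.

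## 2. Arbitrary and nearly invariant deflation spaces

### 2.1. Definitions

Throughout, $A$ is a bounded operator on a complex Hilbert space $\mathcal H$. Except in the examples of Section 5 it is scaled so that $\|A\|\le1$. We write $P_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$. For spaces of equal finite dimension, the largest canonical angle satisfies

$$\sin\angle(\mathcal U,\mathcal W)=\|(I-P_{\mathcal W})P_{\mathcal U}\|=\|P_{\mathcal U}-P_{\mathcal W}\|.$$

The $\tau$-pseudospectrum $\Lambda_\tau(A)$ is the open set consisting of the spectrum and all $z$ with $\|(z-A)^{-1}\|>1/\tau$ (see [18]).

Let $r_0$ be the initial residual and $\mathcal K_n(A,r_0)=\operatorname{span}\{r_0,\dots,A^{n-1}r_0\}$. In the following three strategies, $f$ ranges over the polynomials of degree at most $n$ with $f(0)=1$.

*Augmentation* uses the correction space $\mathcal U+\mathcal K_n(A,r_0)$, so that

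$$\|r_n^{\rm aug}\|=\min_f\|(I-P_{A\mathcal U})f(A)r_0\|.\tag{2}$$

*Projection* uses $\mathcal U+\mathcal K_n(Q'A,Q'r_0)$ with $Q'=I-P_{A\mathcal U}$, so that

$$\|r_n^{\rm proj}\|=\min_f\|f(Q'A)Q'r_0\|.\tag{3}$$

*Preconditioning* inverts the orthogonal section $A_{\mathcal U}=P_{\mathcal U}A|_{\mathcal U}$. With a scaling factor $\lambda\neq0$,

$$\|r_n^{\rm prec}\|=\min_f\|f(\hat A)r_0\|,\qquad \hat A=A(\lambda A_{\mathcal U}^{-1}P_{\mathcal U}+I-P_{\mathcal U}).\tag{4}$$

### 2.2. The competing subspace

Let $p$ be a polynomial of degree $m\ge1$ with $p(0)=1$. We make two hypotheses.

**(H1)** There is a subspace $\mathcal V$ of dimension at most $k$, where $k\ge1$, with $\|(I-P_{\mathcal V})p(A)\|\le\sigma$, where $0<\sigma<1$.

**(H2)** $|p|\le M$ on $\Lambda_\tau(A)$, where $M\ge2$ and $0<\tau\le1$.

By (H1) and (2), each cycle of GMRES($m$) augmented by $A^{-1}\mathcal V$ reduces the residual by the factor $\sigma$. Nothing else is assumed about $\mathcal V$. For matrices, (H1) says that the $(k+1)$st singular value of $p(A)$ is at most $\sigma$.

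Low-rank preconditioners are covered as well. If $\|p(A+F)\|\le\sigma$ with $F$ of rank $l$, then (H1) holds with $k=ml$, because the range of $p(A+F)-p(A)$ lies in the sum of the ranges of $F,AF,\dots,A^{m-1}F$.

Hypothesis (H2) is always true for some $M$. The size of $M$ measures how sensitive $p(A)$ is to perturbations of $A$, and our estimates are useful when it is moderate.

### 2.3. The main result

Choose numbers $\theta$ and $\rho$ with $\sigma<\theta<\rho<1$, and set

$$\alpha=\frac{\log(M/\rho)}{\log(M/\theta)}\in(0,1),\qquad \beta=\max\{1,\|p(A)\|\},$$

$$\eta=\min\{\sigma,\theta-\sigma,\rho-\theta\},\qquad L=\frac{2kmM}{\eta\tau}.$$

For $r>0$ let $\Omega_r=\{z:|z|<3,\ |p(z)|<r\}$.

**Theorem 2.1.** *There is an absolute constant $c$ with the following property. Assume* (H1) *and* (H2)*, let $K=L^c$, and let $\delta>0$ satisfy $K\delta^{1-\alpha}\le1$. Put $C=K\delta^{-\alpha}$. Then there is a subspace $\mathcal W$ such that, with $P=P_{\mathcal W}$, $Q=I-P$ and $T=QA|_{\mathcal W^\perp}$,*

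(a) $\|QAP\|\le\delta$;

(b) $\displaystyle\dim\mathcal W\le k\,\frac{\log(\beta/\sigma)}{\log(\theta/\sigma)}+1$;

(c) $\|Q\,p(A)^j\|\le C\rho^j$ *for all* $j\ge0$;

(d) *$z-T$ is invertible and $\|(z-T)^{-1}\|\le C$ for all $z\notin\Omega_\rho$.*

The dimension bound does not depend on $\delta$, and no bound depends on $\dim\mathcal H$. Invertibility of $A$ is not used in the proof.

## 3. Construction of the subspace

We write $a\lesssim b$ if $a\le L^{c'}b$ with an absolute constant $c'$. None of the implied constants depends on $c$, which is chosen last.

### 3.1. Lemniscates

Let $\Gamma_r$ be the positively oriented boundary of $\Omega_r$. A line meets the lemniscate $|p|=r$ in at most $2m$ points. The Cauchy–Crofton formula therefore gives

$$\operatorname{length}(\Gamma_r)\le6\pi(m+1).\tag{5}$$

We write $A_E=A+E$ and introduce the polynomial $q(z,\zeta)=(p(z)-p(\zeta))/(z-\zeta)$.

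**Lemma 3.1.** *If $\|E\|\le\tau/2$, then*

(i) *$\|(z-A_E)^{-1}\|\le2/\tau$ for $z\notin\Omega_M$;*

(ii) *$\|p(A_E)^j\|\lesssim M^j$ for all $j\ge0$, and $\|p(A_E)-p(A)\|\lesssim\|E\|$;*

(iii) *$\|q(z,A_E)\|\lesssim1$ whenever $|p(z)|\le1$.*

*In particular, $\beta\lesssim1$.*

**Proof.** By (H2) and the maximum principle, $\Lambda_\tau(A)\subset\Omega_M$. A Neumann series gives (i). Cauchy's formula on $\Gamma_M$, the resolvent identity and (5) give (ii).

If $z$ lies within distance $\tau/4$ of the complement of $\Omega_M$, then $\|(z-A_E)^{-1}\|\le4/\tau$. In this case (iii) follows from $q(z,A_E)=(p(z)-p(A_E))(z-A_E)^{-1}$. Otherwise $|q(z,\zeta)|\le4(1+M)/\tau$ for $\zeta\in\Gamma_M$, and Cauchy's formula applies again. □

### 3.2. Spectral subspaces of a perturbed operator

Set $\omega=\eta^4/(4k\beta)$. We call $E$ *admissible* if $\|E\|\le\tau/2$ and $\|p(A_E)-p(A)\|\le\omega$. By Lemma 3.1, every $E$ with $\|E\|\le1/K$ is admissible once $c$ is large enough.

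For admissible $E$, the operator $p(A_E)$ is the sum of an operator of norm at most $\sigma+\omega$ and one of rank at most $k$. Let $t\in[\theta-\omega,\theta]$. Since $t>\sigma+\omega$, the spectrum of $A_E$ in $\{|p|>t\}$ consists of finitely many eigenvalues of finite algebraic multiplicity. We denote their spectral subspace by $\mathcal W(E,t)$. Its dimension is controlled by the argument behind Weyl's product inequality.

**Lemma 3.2.** *The space $\mathcal W(E,t)$ satisfies* (b).

**Proof.** Let $d$ be its dimension. We may assume $d\ge k$. The determinant of the restriction of $p(A_E)$ gives

$$t^d\le(\beta+\omega)^k(\sigma+\omega)^{d-k},\qquad\text{hence}\qquad d\log\frac t{\sigma+\omega}\le k\log\frac\beta\sigma.$$

Put $a=\log(\theta/\sigma)\ge\eta$. Then $\log(t/(\sigma+\omega))\ge a-2\omega/\eta\ge a/2$. Since $\log(\beta/\sigma)\le\beta/\eta$, we obtain

$$d-\frac{k\log(\beta/\sigma)}a\le\frac{k\beta}\eta\cdot\frac{2\omega/\eta}{a^2/2}\le1.\qquad\square$$

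The next lemma is the source of the exponent $\alpha$.

**Lemma 3.3.** *Let $E$ be admissible, let $t\in[\theta-\omega,\theta]$, and suppose that $A_E$ has no spectrum on $\Gamma_t$. Put $\mathcal W=\mathcal W(E,t)$, $Q=I-P_{\mathcal W}$ and $T_E=QA_E|_{\mathcal W^\perp}$. If $\xi\ge1$ and*

$$\int_{\Gamma_t}\|Q(z-A_E)^{-1}\|\,|dz|\le\xi,$$

*then $\|(z-T_E)^{-1}\|\lesssim\xi^\alpha$ for all $z\notin\Omega_\rho$.*

**Proof.** Invariance of $\mathcal W$ gives $QA_E=T_EQ$. The operator $T_E$ is similar to the restriction of $A_E$ to the complementary spectral subspace, so its spectrum lies in $\Omega_t$. On $\Gamma_t$ we have $(z-T_E)^{-1}Q=Q(z-A_E)^{-1}$. Cauchy's formula on $\Gamma_t$ and Lemma 3.1(ii) yield

$$\|p(T_E)^j\|\lesssim\min\{\xi\theta^j,M^j\}.$$

For $|p(z)|=\rho$ we have

$$(z-T_E)^{-1}=q(z,T_E)\sum_{j\ge0}p(z)^{-j-1}p(T_E)^j,$$

and $\|q(z,T_E)\|\le\|q(z,A_E)\|\lesssim1$. Consequently,

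$$\|(z-T_E)^{-1}\|\lesssim\sum_{j\ge0}\min\{\xi(\theta/\rho)^j,(M/\rho)^j\}\le(2+\eta^{-1})\xi^\alpha.$$

For the last inequality, split the sum at $j=\log\xi/\log(M/\theta)$, where both expressions equal $\xi^\alpha$. The two resulting geometric series have ratios $\rho/M\le1/2$ and $\theta/\rho\le1-\eta$.

For $|z|\ge3$ the resolvent has norm at most one. The bound thus holds on $\Gamma_\rho$, and the maximum principle extends it to the complement of $\Omega_\rho$. □

### 3.3. Regularizing perturbations

We use a standard estimate from smoothed analysis (cf. [14,1]).

**Lemma 3.4.** *Let $Z$ be an $n\times n$ matrix of independent centered complex Gaussian entries with variance $\gamma^2$. For arbitrary $n\times n$ matrices $H$ and $\Phi$,*

$$\mathbb E\|(H-Z)^{-1}\|\le2n/\gamma,\qquad\mathbb E\|\Phi(I-Z\Phi)^{-1}\|\le2n/\gamma.$$

**Proof.** Both inverses exist almost surely. The norm of the $i$th row of $(H-Z)^{-1}$ is the reciprocal of the distance from the $i$th column of $H-Z$ to the span of the others. Conditionally on those, this distance is at most $x$ with probability at most $x^2/\gamma^2$. Each row therefore has expected norm at most $2/\gamma$, which proves the first bound. The second follows with $H=\Phi^{-1}$ if $\Phi$ is invertible, and by Fatou's lemma in general. □

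Hypothesis (H1) allows us to remove the dimension from this estimate, uniformly with respect to a weight $Y$. By $\|\cdot\|_{\rm F}$ we denote the Hilbert–Schmidt norm.

**Proposition 3.5.** *For every operator $Y$ with $\|Y\|\le1$ there are $t\in[\theta-\omega,\theta]$ and a finite-rank operator $Z$ with $\|Z\|_{\rm F}\le1$ such that $A+ZY$ has no spectrum on $\Gamma_t$ and*

$$\int_{\Gamma_t}\|Y(z-A-ZY)^{-1}\|\,|dz|\lesssim1.\tag{6}$$

**Proof.** By (H1), $p(A)=B_0+FG^*$, where $\|B_0\|\le\sigma$ and $F,G:\mathbb C^k\to\mathcal H$ satisfy $\|F\|\le1$ and $\|G\|\le\beta$. For $|w|>\sigma$ let

$$R_0(w)=(w-B_0)^{-1},\qquad D(w)=I-G^*R_0(w)F.$$

Whenever $D(w)$ is invertible,

$$(w-p(A))^{-1}=R_0+R_0FD^{-1}G^*R_0.\tag{7}$$

*Step 1: choice of $t$.* We apply a classical minimum modulus argument to $\det D$; see [11] for this approach to low-rank perturbations.

Let $s=\sigma+\eta/2$ and $g(u)=\det D(s/u)$. This function is analytic near the closed unit disk and $g(0)=1$. On that disk $|g|\le e^H$ with $H=k\log(1+2\beta/\eta)\lesssim1$.

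Write $g=bh$, where $b$ is the finite Blaschke product formed from the zeros $a_i$ of $g$ in the open disk. Then $|h|\le e^H$ and $|h(0)|=\prod|a_i|^{-1}\ge1$. Hence $\sum(1-|a_i|)\le H$. Harnack's inequality, applied to $H-\log|h|$, and the identity

$$\Big|\frac{1-\bar au}{u-a}\Big|^2=1+\frac{(1-|a|^2)(1-|u|^2)}{|u-a|^2}$$

give

$$\log\frac1{|g(u)|}\le\frac{2H}{1-|u|}+\sum_i\frac{1-|a_i|}{|u-a_i|^2}.\tag{8}$$

As $t$ runs through $[\theta-\omega,\theta]$, the radius $s/t$ runs through a subinterval of $[0,1-\eta/4]$ of length at least $\eta\omega$. At most $8H/\eta$ zeros have modulus at most $1-\eta/8$. We can therefore choose $t$ such that $|s/t-|a_i||^{-1}\lesssim1$ for all $i$. From (8) and $\|D^{-1}\|\le\|D\|^{k-1}/|\det D|$ we conclude that

$$\log\|D(w)^{-1}\|\lesssim1\qquad(|w|=t).\tag{9}$$

*Step 2: reduction to finite dimension.* Let $\Gamma'=\{z:|z|<3,\ |p(z)|=t\}$. By Step 1, $\Gamma'$ lies in the resolvent set of $A$. With $w=p(z)$ we have there

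$$\Phi(z):=Y(z-A)^{-1}=Yq(z,A)\big(R_0+R_0FD^{-1}G^*R_0\big).$$

In the last term inside the parentheses, replace both factors $R_0$ by $R_\nu=\sum_{i<\nu}w^{-i-1}B_0^i$. Since $t-\sigma\ge\eta/2$, this changes the term by at most

$$8\beta\eta^{-2}(1-\eta/2)^\nu\|D^{-1}\|.$$

By (9), some $\nu\lesssim1$ makes this quantity at most one on all of $\Gamma'$. Lemma 3.1(iii) then gives

$$\|\Phi(z)-Yq(z,A)R_\nu FD^{-1}G^*R_\nu\|\lesssim1.$$

Let $\mathcal Z\ne\{0\}$ be a space of dimension $n\le(m+1)\nu k\lesssim1$ which contains the ranges of $YA^lB_0^iF$ and $(B_0^*)^iG$ for $0\le l<m$ and $0\le i<\nu$. The operator subtracted above is unchanged by multiplication with $P_{\mathcal Z}$ on either side. Hence, with

$$\Phi_0=P_{\mathcal Z}\Phi P_{\mathcal Z},\qquad\Psi=\Phi-\Phi_0,$$

we have $\|\Psi(z)\|\lesssim1$ on $\Gamma'$.

*Step 3: choice of $Z$.* Let $Z$ be Gaussian on $\mathcal Z$ with $\gamma=1/(2n)$, and zero on $\mathcal Z^\perp$. Put $\Xi=\Phi_0(I-Z\Phi_0)^{-1}$. We have $\mathbb E\|Z\|_{\rm F}^2=1/4$, and $\mathbb E\|\Xi(z)\|\le4n^2$ for each $z\in\Gamma'$ by Lemma 3.4. Fubini's theorem and Markov's inequality provide a realization with

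$$\|Z\|_{\rm F}\le1,\qquad\int_{\Gamma'}\|\Xi(z)\|\,|dz|\lesssim1.\tag{10}$$

The function $(I-Z\Phi_0)^{-1}=I+Z\Xi$ is meromorphic near $\Gamma'$. A pole on $\Gamma'$ would contradict (10), so $I-Z\Phi_0$ is invertible at every point of $\Gamma'$.

Since $Z\Psi Z=0$, we have

$$I-Z\Phi=(I-Z\Psi)(I-Z\Phi_0),\qquad(I-Z\Psi)^{-1}=I+Z\Psi.$$

Thus $z-A-ZY=(I-Z\Phi)(z-A)$ is invertible on $\Gamma'$, and

$$Y(z-A-ZY)^{-1}=\Phi(I-Z\Phi)^{-1}=\big(\Xi+\Psi(I+Z\Xi)\big)(I+Z\Psi).$$

Its norm is $\lesssim1+\|\Xi(z)\|$. On the rest of $\Gamma_t$ we have $|z|=3$, and the integrand of (6) is at most one. The assertion follows from (10) and (5). □

### 3.4. Proof of Theorem 2.1

Note first that $\delta\le\delta^{1-\alpha}\le1/K$. All perturbations of norm at most $\delta$ are therefore admissible. We shall find $E$ and $t$ with $\|E\|\le\delta$ such that $\mathcal W=\mathcal W(E,t)$ satisfies (c) and (d). Then (a) follows from $QAP=-QEP$, and (b) from Lemma 3.2.

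*Removing the outlying eigenvalues.* Let $\mathcal W_0=\mathcal W(0,\theta)$, and let $A'$ be the orthogonal section of $A$ onto $\mathcal W_0^\perp$. Since $\mathcal W_0$ is a spectral subspace, polynomials and resolvents of $A$ compress to those of $A'$. Thus $A'$ satisfies (H1), (H2) and $\|p(A')\|\le\beta$, and we keep all parameters unchanged.

Suppose that $E$, $t$ and $\mathcal W'$ have been found for $A'$, and extend $E$ by zero on $\mathcal W_0$. Then $A+E$ is block triangular and $\mathcal W(E,t)=\mathcal W_0\oplus\mathcal W'$. The norms in (c) and (d) are the same for $A$ and $A'$. We may therefore assume that $|p|\le\theta$ on the spectrum of $A$, so that this spectrum lies in $\Omega_\rho$.

*The weight.* With $R(z)=(z-A)^{-1}$, define

$$X=\delta^{-2}I+\int_{\Gamma_\rho}R(z)R(z)^*\,|dz|,\qquad Y=X^{-1/2}.$$

The integral is a Gramian of the kind used in Rota's renorming [12]. Here it serves to make the perturbation small in those directions which the resolvent amplifies.

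Clearly $\|Y\|\le\delta$. Take $t$ and $Z$ from Proposition 3.5 and set $E=ZY$. Then $\|E\|\le\delta$ and

$$\int_{\Gamma_\rho}\|ER(z)\|^2|dz|\le\operatorname{tr}\big(ZY(X-\delta^{-2}I)YZ^*\big)\le\|Z\|_{\rm F}^2\le1.\tag{11}$$

Let $\mathcal W=\mathcal W(E,t)$. If $Q=0$, there is nothing to prove. Otherwise put

$$\chi=\|QX^{1/2}\|,$$

a finite number with $\chi\ge1/\delta\ge1$. We shall bound $\chi$ in terms of $\chi^\alpha$.

*The estimate for $\chi$.* Since $Q=(QX^{1/2})Y$, inequality (6) gives

$$\int_{\Gamma_t}\|Q(z-A_E)^{-1}\|\,|dz|\lesssim\chi.$$

By Lemma 3.3,

$$\|(z-T_E)^{-1}\|\lesssim\chi^\alpha\qquad(z\notin\Omega_\rho).\tag{12}$$

Multiplying $(z-T_E)Q=Q(z-A-E)$ by $R(z)$ from the right, we find

$$QR(z)=(z-T_E)^{-1}Q\big(I-ER(z)\big)\qquad(z\in\Gamma_\rho).$$

Together with (11), (12) and (5), this yields

$$J:=\Big(\int_{\Gamma_\rho}\|QR(z)\|^2|dz|\Big)^{1/2}\le K_1\chi^\alpha,\qquad K_1\lesssim1.\tag{13}$$

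On the other hand, the definition of $X$ shows that $\chi^2=\|QXQ\|\le\delta^{-2}+J^2$. Hence

$$\chi\le\delta^{-1}+K_1\chi^\alpha.$$

If $\chi>2/\delta$, this implies $\delta^{-(1-\alpha)}<\chi^{1-\alpha}\le2K_1$. For $K\ge2K_1$ that contradicts the assumption on $\delta$. Therefore $\chi\le2/\delta$.

*Conclusion.* Cauchy's formula, the Cauchy–Schwarz inequality and (13) give

$$\|Qp(A)^j\|\le\frac{\rho^j}{2\pi}\int_{\Gamma_\rho}\|QR(z)\|\,|dz|\lesssim\delta^{-\alpha}\rho^j,$$

which is (c) for large $c$. By (12), the resolvent of $T_E$ outside $\Omega_\rho$ is bounded by $K_2\delta^{-\alpha}$ with $K_2\lesssim1$. Moreover $\|T-T_E\|\le\delta$, and $K_2\delta^{1-\alpha}\le1/2$ if $K\ge2K_2$. A Neumann series proves (d). □

## 4. Consequences for the deflation strategies

### 4.1. Augmentation

**Corollary 4.1.** *Under the hypotheses of Theorem 2.1, the space $\mathcal U=A^{-1}\mathcal W$ satisfies*

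$$\sin\angle(\mathcal U,A\mathcal U)\le K\delta^{1-\alpha},\qquad\|r_{jm}^{\rm aug}\|\le K\delta^{-\alpha}\rho^j\|r_0\|$$

*for all $r_0$ and $j$. In particular, for every $\varphi\in(0,1)$ there is a space $\mathcal U$ with*

$$\sin\angle(\mathcal U,A\mathcal U)\le\varphi,\qquad\dim\mathcal U\le3k\frac{\log(\beta/\sigma)}{\log(1/\sigma)}+1,$$

*for which augmentation reduces every residual by any factor $\varepsilon\in(0,1)$ within*

$$O\Big(m\log\frac{2km}{\tau\varphi\varepsilon}\Big)$$

*steps. The implied constant depends only on $\sigma$ and $M$.*

**Proof.** For $u\in\mathcal U$ we have $QAu=0$, that is, $TQu=-QAPu$. Since $0\notin\Omega_\rho$, (a) and (d) give $\|Qu\|\le C\delta\|u\|$. The residual bound follows from (2) and (c).

For the second statement take $\theta=\sigma^{2/3}$ and $\rho=\sigma^{1/3}$, and define $\delta$ by $K\delta^{1-\alpha}=\varphi$. Then $\log C\le\log(1/\delta)=\log(K/\varphi)/(1-\alpha)$. □

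Because these bounds hold for every $r_0$, they apply to each cycle of a restarted method. The restart length which guarantees convergence exceeds $m$ by a logarithmic factor.

### 4.2. Projection and preconditioning

The other two strategies need only (a) and (d). Let $\kappa=\|A^{-1}\|$.

**Proposition 4.2.** *Let a finite-dimensional space $\mathcal W$ satisfy* (a) *and* (d) *with some $C\ge1$. Suppose that $\Omega_\rho$ contains the open disk with center $\lambda$ and radius $h\le1$, and that $60\kappa\delta C\le h$. Then, for both $\mathcal U=\mathcal W$ and $\mathcal U=A^{-1}\mathcal W$, the preconditioner in* (4) *exists and*

$$\max\{\|r_{jm}^{\rm proj}\|,\|r_{jm}^{\rm prec}\|\}\le18(m+1)h^{-1}C\rho^j\|r_0\|.$$

**Proof.** Put $s=\kappa\delta\le1/60$. For $w\in\mathcal W$ we have

$$\operatorname{dist}(Aw,\mathcal W)\le s\|Aw\|,\qquad\operatorname{dist}(w,A^{-1}\mathcal W)\le\|A^{-1}QAw\|\le s\|w\|.$$

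One of $\mathcal U$ and $A\mathcal U$ equals $\mathcal W$. Hence any two of $P$, $P_{\mathcal U}$ and $P_{A\mathcal U}$ differ by at most $s$ in norm. In particular $A_{\mathcal U}$ is invertible, and

$$\hat A=\lambda P_{\mathcal U}+\lambda(I-P_{\mathcal U})AA_{\mathcal U}^{-1}P_{\mathcal U}+A(I-P_{\mathcal U}).$$

The middle term has norm at most $|\lambda|\tan\angle(\mathcal U,A\mathcal U)\le6s$. Thus $\hat A$ is within $10s$ of $\lambda P+AQ$. Likewise $\check A=\lambda(I-Q')+Q'AQ'$ is within $5s$ of $\lambda P+QAQ$.

Both comparison operators are block triangular with diagonal blocks $\lambda I$ and $T$. Their resolvents are bounded by $3C/h$ outside $\Omega_\rho$, and so those of $\hat A$ and $\check A$ are bounded there by $6C/h$. Cauchy's formula and (5) give the stated bound for $p(\hat A)^j$ and $p(\check A)^j$. Since $\check A=Q'A$ on the range of $Q'$, the assertion follows from (3) and (4). □

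For the spaces constructed in Section 3, a disk with $h=\eta\tau/(4M)$ is available unless $\mathcal W=\mathcal H$. Indeed, let $\lambda$ be a spectral point of $A_E$ in $\Omega_t$. By Lemma 3.1(i), the open disk of radius $\tau/2$ about $\lambda$ lies in $\Omega_M$. The Schwarz lemma gives $|p(z)-p(\lambda)|\le4M|z-\lambda|/\tau$ there.

Since $\delta C=K\delta^{1-\alpha}$ tends to zero with $\delta$, the single space $A^{-1}\mathcal W$ serves all three strategies when $\delta$ is small enough.

### 4.3. Subspaces from random perturbations

For projection and preconditioning of matrices the weight $Y$ is unnecessary. It suffices to perturb $A$ at random and select eigenvalues.

**Theorem 4.3.** *Let $\mathcal H=\mathbb C^N$, assume* (H1) *and* (H2)*, and let $KN^2\delta^{1-\alpha}\le1$, where $K=L^c$ with a sufficiently large absolute constant $c$. Let $E$ have independent centered complex Gaussian entries of variance $(\delta/(4N))^2$. With probability at least $7/8$, the spectral subspace of $A+E$ for the eigenvalues with $|p|>\theta$ satisfies* (a), (b) *and* (d) *with $C=KN^2\delta^{-\alpha}$.*

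**Proof.** We have $\mathbb E\|E\|_{\rm F}^2=\delta^2/16$. Lemma 3.4 gives $\mathbb E\|(z-A_E)^{-1}\|\le8N^2/\delta$ for every $z$. By Markov's inequality, with probability at least $7/8$,

$$\|E\|\le\delta\qquad\text{and}\qquad\int_{\Gamma_\theta}\|(z-A_E)^{-1}\|\,|dz|\lesssim N^2/\delta.$$

Finiteness of the integral excludes eigenvalues on $\Gamma_\theta$. Now (a) is immediate and (b) is Lemma 3.2. By Lemma 3.3, the resolvent of $T_E$ has norm $\lesssim N^2\delta^{-\alpha}$ outside $\Omega_\rho$. A Neumann series gives (d) as before. □

### 4.4. Polynomials which depend on the residual

An MR method selects a new polynomial for each residual, whereas (H1) refers to a single one. For matrices we can compete with this stronger method as well, at the cost of a larger dimension.

**Theorem 4.4.** *Let $\mathcal H=\mathbb C^N$ with $N\ge2$, and let $1\le k,m\le N$, $0<\sigma<1$, $M\ge2$ and $0<\tau\le1$. Let $\mathcal F$ be the set of polynomials $f$ of degree at most $m$ with $f(0)=1$, $\|f(A)\|\le M$ and $|f|\le M$ on $\Lambda_\tau(A)$. Suppose that some $k$-dimensional space $\mathcal U_*$ has the following property: for every $r$ there is $f\in\mathcal F$ with*

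$$\|(I-P_{A\mathcal U_*})f(A)r\|\le\sigma\|r\|.$$

*Then for every $\varphi\in(0,1)$ there is a space $\mathcal U$ with*

$$\sin\angle(\mathcal U,A\mathcal U)\le\varphi,\qquad\dim\mathcal U=O((k+m)\log N),$$

*for which augmentation reduces every residual by any factor $\varepsilon\in(0,1)$ within $O(m\log(N/(\tau\varphi\varepsilon)))$ steps. The implied constants depend only on $\sigma$ and $M$.*

**Proof.** Let $Q_*=I-P_{A\mathcal U_*}$, and let $j=O(\log N)$ be the least integer with $\sigma^{j/8}\le1/N$. For each unit vector $r$, some product

$$\Pi=Q_*f_j(A)\cdots Q_*f_1(A),\qquad f_i\in\mathcal F,$$

satisfies $\|\Pi r\|\le\sigma^j$.

The matrices $f(A)$, $f\in\mathcal F$, lie in a ball of radius $M$ in a space of real dimension at most $4m$. They therefore contain a net of mesh $\sigma^j/(jM^{j-1})$ with at most $(3M/\sigma)^{4mj}$ elements. Replacing the factors by net elements, we obtain at most $(3M/\sigma)^{4mj^2}$ products such that each unit vector $r$ satisfies $\|\Pi r\|\le2\sigma^j$ for one of them. Hence one fixed product $\Pi$ does so with probability at least $(3M/\sigma)^{-4mj^2}$ when $r$ is uniformly distributed on the unit sphere.

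Suppose that $\Pi$ has exactly $l$ singular values greater than $\sigma^{j/2}$. If $\|\Pi r\|\le2\sigma^j$, then the component of $r$ in the corresponding right singular space has squared norm at most $4\sigma^j<1$. Thus $l<N$. For $l\ge1$ this squared norm has the distribution ${\rm Beta}(l,N-l)$, so the event has probability at most

$$\binom{N-1}l(4\sigma^j)^l\le(4N\sigma^j)^l\le\sigma^{jl/2}.$$

Comparing the two probabilities gives $l=O(mj)$.

Let $\hat p=f_1\cdots f_j$ and $\hat k=l+jk$. If $\hat k\ge N$, take $\mathcal U=\mathbb C^N$. Otherwise, since $\hat p(A)-\Pi$ has rank at most $jk$, the polynomial $\hat p$ is nonconstant and satisfies (H1) with $\hat k$ and $\sigma^{j/2}$. It satisfies (H2) with $M^j$, and $\|\hat p(A)\|\le M^j$.

Apply Theorem 2.1 with $\theta=\sigma^{j/4}$ and $\rho=\sigma^{j/8}$. Then $\eta=\sigma^{j/2}$ and $K=(N/\tau)^{O(1)}$. The exponent $\alpha$ depends only on $\sigma$ and $M$, and (b) gives dimension $O(\hat k)$. Choose $\delta$ with $K\delta^{1-\alpha}=\varphi$. The first part of Corollary 4.1 gives the factor $C\sigma^{ij/8}$ after $ijm$ steps, where $\log C=O(\log(N/(\tau\varphi)))$. This proves the step count. □

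## 5. Lower bounds

Scaling $A$ does not affect angles or the residuals (2). We therefore state the examples without the normalization $\|A\|\le1$.

### 5.1. Exact invariance

The example of [5, Section 4.2] is the lower bidiagonal matrix of ones. A diagonal matrix of signs transforms it into $A=I-S$, where $Se_i=e_{i+1}$ for $i<N$ and $Se_N=0$.

**Proposition 5.1.** *Let $N$ be divisible by four.*

(i) *There is an $r_0$ such that $\|r^{\rm aug}_{N/4}\|\ge\|r_0\|/\sqrt2$ for every invariant subspace $\mathcal U$ of dimension at most $N/2$.*

(ii) *For $1\le m\le N$ and $\varphi\in(0,1)$ there is a space $\mathcal U$ of dimension $O(N/m)$ with $\sin\angle(\mathcal U,A\mathcal U)\le\varphi$ for which augmentation reduces every residual by any factor $\varepsilon\in(0,1)$ within $O(m\log(N/(\varphi\varepsilon)))$ steps.*

**Proof.** (i) The invariant subspaces are spanned by trailing unit vectors. Let $r_0=e_1+\dots+e_{N/4}$ and $y=e_1+\dots+e_{N/2}$. Then $y\perp A\mathcal U$, and $(S^ir_0,y)=N/4$ for $0\le i\le N/4$. Hence $(r^{\rm aug}_{N/4},y)=N/4$, and the Cauchy–Schwarz inequality gives the claim.

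(ii) Take $p(z)=(m+1)^{-1}\sum_{i=0}^m(1-z)^i$. Then $\|p(A)\|\le1$ and $\|p(A)\|_{\rm F}^2\le N/(m+1)$. Thus (H1) holds with $\sigma=1/8$ and $k=\lceil64N/m\rceil$. On $\Lambda_{1/m}(A)$ we have $|1-z|<1+1/m$, and hence $|p|<3$. Apply Corollary 4.1 to $A/2$ and $p(2z)$. □

### 5.2. The delay

Let $\mu\ge2$ and $0<\sigma<1$. On $\ell^2$ with basis $e_0,e_1,\dots$, define $Se_i=\mu e_{i+1}$ for $i<k$ and $Se_i=\sigma e_{i+1}$ for $i\ge k$. The operator $A=I-S$ is invertible. The polynomial $p(z)=1-z$ satisfies (H1) with $\mathcal V=\operatorname{span}\{e_1,\dots,e_k\}$, and (H2) with $M=\mu+\tau$. Thus one augmentation space gains the factor $\sigma$ in a single step. Nearly invariant spaces cannot do so, however large they are.

**Proposition 5.2.** *There is a constant $c_0=c_0(\sigma,\mu)$ with the following property. Let $\mathcal W$ be any finite-dimensional space with $\|QAP\|\le\delta$, where $0<\delta\le\sigma/2$, and let*

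$$0\le n\le\min\Big\{k,\ \frac{\log(1/\delta)}{\log(\mu/\sigma)}-c_0\Big\}.$$

*Then $\|Qp(A)^n\|\ge\mu^n/2$. Moreover, $\|r_n^{\rm aug}\|\ge3/4$ for $r_0=e_0$ and $\mathcal U=A^{-1}\mathcal W$.*

**Proof.** Put $\sigma'=\sigma-\delta$. For $w\in\mathcal W$ we have $\|PSw\|\ge\sigma'\|w\|$, so $PS$ maps $\mathcal W$ onto itself. Every unit vector of $\mathcal W$ therefore has the form $Sw-QSw$ with $w\in\mathcal W$ and $\|w\|\le1/\sigma'$. It follows that

$$\|Pe_0\|\le\delta/\sigma',\qquad\|Pe_i\|\le(\mu\|Pe_{i-1}\|+\delta)/\sigma'\quad(i\ge1).$$

Since $\mu/\sigma'\ge2$, summation gives

$$\sum_{i=0}^n\|Pe_i\|\le\frac{4\delta}{\sigma'}\Big(\frac\mu{\sigma'}\Big)^n\le\frac{8\delta}\sigma\Big(\frac\mu\sigma\Big)^ne^{2n\delta/\sigma}.$$

As $n\delta\le1$, the right-hand side is at most $1/2$ for suitable $c_0\ge0$. Consequently $\|Qv\|\ge(\sqrt3/2)\|v\|$ for all $v\in\operatorname{span}\{e_0,\dots,e_n\}$.

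The choice $v=S^ne_0=\mu^ne_n$ proves the first claim. If $\deg f\le n$ and $f(0)=1$, then $f(A)e_0=\sum_{i\le n}a_i\mu^ie_i$ with $\sum a_i=1$. This vector has norm at least $(1-\mu^{-2})^{1/2}\ge\sqrt3/2$, which proves the second claim. □

Take $k=\lceil\log(1/\delta)/\log(\mu/\sigma)\rceil$, so that $K$ grows only like a power of $\log(1/\delta)$. By Proposition 5.2, the constant in (c) must then be at least of order $\delta^{-\alpha_0}$, where

$$\alpha_0=\frac{\log(\mu/\rho)}{\log(\mu/\sigma)}.$$

The exponent $\alpha$ of Theorem 2.1 tends to $\alpha_0$ as $\theta\downarrow\sigma$ and $\tau\downarrow0$. It is therefore sharp in this limit.

### 5.3. The dimension

Let $n$ be the largest integer below $\log(\mu/\sigma)/\log(\rho/\sigma)$. Let $S$ be the direct sum of $k$ cyclic weighted shifts of order $n$, each with one weight $\mu$ and $n-1$ weights $\sigma$. Multiply $S$ by a unimodular scalar, if necessary, to make $A=I-S$ nonsingular.

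The polynomial $p(z)=1-z$ satisfies (H1) and (H2) with $\beta=\mu$ and $M=\mu+\tau$. The operator $S^n$ is a scalar of modulus $\mu\sigma^{n-1}>\rho^n$. Hence (c), with any constant $C$, forces $Q=0$, and

$$\dim\mathcal W=kn\ge k\frac{\log(\beta/\sigma)}{\log(\rho/\sigma)}-k.$$

Thus (b) is sharp up to an additive term $k+1$ in the limit $\theta\uparrow\rho$. We do not claim that the two limiting bounds can be attained simultaneously.

## 6. Concluding remark

When the competing residual polynomials are moderately bounded on a pseudospectrum, restricting deflation to nearly invariant subspaces costs only logarithmic factors, regardless of the conditioning of the eigenvectors. Restricting it to exactly invariant subspaces can cost the entire gain. Between these cases, greater accuracy can force a delay proportional to $\log(1/\delta)$.

These statements concern exact arithmetic, and the exponent $c$ has not been optimized. They show that good nearly invariant subspaces exist and, for projection and preconditioning of matrices, that a random perturbation produces them. They do not show that a particular extraction procedure, such as the use of harmonic Ritz vectors, will find them.

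## References

[1] J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, Comm. Pure Appl. Math. 74 (2021) 2114–2131.

[2] J. Blechta, Stability of linear GMRES convergence with respect to compact perturbations, arXiv:2005.12960.

[3] E.B. Davies, Approximate diagonalization, SIAM J. Matrix Anal. Appl. 29 (2007) 1051–1064.

[4] E.B. Davies, M. Hager, Perturbations of Jordan matrices, J. Approx. Theory 156 (2009) 82–94. (Describes the spectra of random perturbations of the matrix in Section 5.1.)

[5] M. Eiermann, O.G. Ernst, O. Schneider, Analysis of acceleration strategies for restarted minimal residual methods, J. Comput. Appl. Math. 123 (2000) 261–292.

[6] J. Erhel, K. Burrage, B. Pohl, Restarted GMRES preconditioned by deflation, J. Comput. Appl. Math. 69 (1996) 303–318.

[7] A. Gaul, M.H. Gutknecht, J. Liesen, R. Nabben, A framework for deflated and augmented Krylov subspace methods, SIAM J. Matrix Anal. Appl. 34 (2013) 495–518.

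[8] R.B. Morgan, A restarted GMRES method augmented with eigenvectors, SIAM J. Matrix Anal. Appl. 16 (1995) 1154–1171.

[9] R.B. Morgan, Z. Yang, B. Zhong, Pseudoeigenvector bases and deflated GMRES for highly nonnormal matrices, Numer. Linear Algebra Appl. 23 (2016) 1032–1045.

[10] O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkhäuser, Basel, 1993.

[11] O. Nevanlinna, Meromorphic Functions and Linear Algebra, American Mathematical Society, Providence, RI, 2003.

[12] G.-C. Rota, On models for linear operators, Comm. Pure Appl. Math. 13 (1960) 469–472.

[13] Y. Saad, Analysis of augmented Krylov subspace methods, SIAM J. Matrix Anal. Appl. 18 (1997) 435–449.

[14] A. Sankar, D.A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl. 28 (2006) 446–476.

[15] J.A. Sifuentes, M. Embree, R.B. Morgan, GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning, SIAM J. Matrix Anal. Appl. 34 (2013) 1066–1088.

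[16] N. Spillane, D.B. Szyld, New convergence analysis of GMRES with weighted norms, preconditioning and deflation, leading to a new deflation space, arXiv:2312.13625.

[17] E. de Sturler, Nested Krylov methods based on GCR, J. Comput. Appl. Math. 67 (1996) 15–41.

[18] L.N. Trefethen, M. Embree, Spectra and Pseudospectra, Princeton University Press, Princeton, NJ, 2005.
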